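\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\dB}{\mathrm{d}}
\newcommand{\uD}{\underline{\mathrm{D}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Secure communication over the quantum Gel'fand-Pinsker wiretap channel from one moment inequality}
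\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the rate of Anshu, Hayashi and Warsi is achievable over every finite-dimensional fully quantum Gel'fand-Pinsker wiretap channel. The decoding error, the encoding error and the leakage to the eavesdropper are each bounded through the trace of the $(1+\alpha)$-th power of a random sum of positive matrices. One elementary inequality estimates all three traces, and the two layers of the code are handled by using it twice. No pinching, typical subspace or hypothesis test is needed. The proof also gives a single-shot bound without dimension-dependent factors, whose error exponents are at least as large as the original ones.
\end{abstract}

\section{Introduction}

In Wyner's wiretap channel \cite{Wyner}, Alice sends Bob a message that must stay hidden from Eve. Its quantum version was treated in \cite{CWY,Devetak}. In the channel of Gel'fand and Pinsker \cite{GP}, the noise depends on a state that Alice knows in advance. In the quantum version, studied with entanglement assistance by Dupuis \cite{Dupuis}, she holds a purification of that state. Goldfeld, Cuff and Permuter \cite{GCP} used a superposition code to obtain an achievable rate for classical channels with both features. Anshu, Hayashi and Warsi \cite{AHW} showed that the same expression is achievable for fully quantum channels.

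The proof in \cite{AHW} has a decoding half and a covering half. For decoding, nested pinching maps make two hypothesis tests commute, and their product is inserted into the Hayashi-Nagaoka inequality \cite{HN}. For covering, two resolvability lemmas are proved with three more pinching maps. The passage to many channel uses then needs Schur-Weyl duality, to count the blocks of the pinchings, and the additivity of an optimized R\'enyi conditional mutual information.

We know of no later proof of the whole theorem, but both halves now have better tools. Cheng \cite{Cheng} bounds the error of the pretty-good measurement by that of a binary test. For a superposition code the alternative in this test is a sum of two noncommuting operators, so a joint test still has to be built. Besides pinching, the known devices for this include nested typical projectors \cite{SavovWilde} and tilted subspaces \cite{Sen,Wilde26}. For independent codewords, Cheng and Liu \cite{ChengLiu} obtain Gallager's exponent from an operator layer cake theorem. Covering bounds without pinching follow from complex interpolation \cite{ChengGao} or from a logarithmic trace inequality \cite{CGHHL,Gour}. A proof assembled from these tools would still consist of a decoding argument and a separate covering argument, each adapted to two layers.

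Here one argument does both jobs. For independent positive semidefinite random matrices $X_k$ and $1<q<2$, we have the Rosenthal-type inequality
\begin{equation}\label{eq:R}
\E\Tr\Big(\sum_k X_k\Big)^{q}\le \Tr\Big(\sum_k \E X_k\Big)^{q}+\sum_k\E\Tr X_k^{q}.
\end{equation}
When the first term on the right dominates, \eqref{eq:R} is a covering lemma. When the second dominates and the $X_k$ are the $q$-th roots of Bob's states, it is a decoding lemma. Since its first term has the same form as its left side, it can be applied to one layer of the code after the other. No tests are formed, so none have to be combined. We prove \eqref{eq:R} in a few lines. The only outside inputs to the main theorem are the textbook facts in Section~\ref{sec:pre}.

Our contribution is this reduction, in particular its decoding half. The codebook and the encoder are those of \cite{GCP,AHW}. The proof of \eqref{eq:R} follows the leave-one-out argument used for resolvability in \cite{Hayashi15,AHW}, with a trace inequality in place of pinching. Classical R\'enyi equivocations have been estimated in a similar way \cite{TanHayashi}. We do not claim \eqref{eq:R} itself as new. It is close to the subadditivity of matrix $\varphi$-entropies \cite{ChenTropp}, and a sharper bound of the same shape is proved for convex splitting in \cite{chi2}, through the joint convexity of a Bregman divergence. Noncommutative Rosenthal inequalities of order at least two are applied to covering in \cite{LQZ}.

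\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are finite-dimensional and all random variables take finitely many values. Values of probability zero are discarded. Logarithms and entropies are in base two, and negative powers of a matrix are taken on its support. We write $\Tr(X)^q$ for the trace of $X^q$. Throughout,
\[
0<\alpha<1,\qquad q:=1+\alpha .
\]

\begin{definition}
The fidelity, purified distance and Bures distance of two states are
\[
\F(\rho,\sigma):=\Tr(\rho^{1/2}\sigma\rho^{1/2})^{1/2},\qquad
\Pur:=\sqrt{1-\F^2},\qquad \dB:=\sqrt{2-2\F}.
\]
\end{definition}

Note that $\Pur\le\dB$. The following facts are standard.

\begin{fact}[Bures distance, see \cite{Tomamichel}]\label{f:bures}
The function $\dB$ is a metric that does not increase under channels, and $\dB^2$ is jointly convex. In particular, measuring $\{\Lambda,\id-\Lambda\}$ gives $|\sqrt{\Tr\Lambda\rho}-\sqrt{\Tr\Lambda\sigma}|\le \dB(\rho,\sigma)$, and hence
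\begin{equation}\label{eq:transfer}
\Tr\Lambda\rho\le 2\Tr\Lambda\sigma+2\,\dB(\rho,\sigma)^2\qquad(0\le\Lambda\le\id).
\end{equation}
\end{fact}

\begin{fact}[Uhlmann's theorem, \cite{Uhlmann}]\label{f:uhl}
For a pure state $\phi_{S'S}$ and any state $\tau_{AS}$, there is a channel $\cE_{S'\to A}$ with $\dB(\cE(\phi_{S'S}),\tau_{AS})\le\dB(\phi_S,\tau_S)$.
\end{fact}

\begin{fact}[Matrix functions, \cite{Bhatia}]\label{f:mat}
On $[0,\infty)$, the function
\[
x^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{x}{x+t}\,t^{\alpha-1}dt
\]
is operator monotone and operator concave. If $0\le X\le Y$ and $f$ is an increasing function, then $\Tr f(X)\le\Tr f(Y)$.
\end{fact}

\begin{fact}[Convexity of negative powers]\label{f:jensen}
For $z,c>0$ we have $z^{-c}\ge1-c(z-1)$. For $Z\ge0$, a unit vector $\psi\in\supp Z$ and $a,b>0$, the scalar Jensen inequality gives $\bra\psi Z^{-a}\ket\psi\ge\bra\psi Z^{b}\ket\psi^{-a/b}$.
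\end{fact}

\section{Main result}

A quantum Gel'fand-Pinsker wiretap channel consists of a channel $\cN_{AS\to BE}$ and a pure state $\phi_{S'S}$. Alice holds $S'$ and supplies $A$. Bob receives $B$ and Eve receives $E$.

\begin{definition}
A code with $\sM$ messages for $n$ uses consists of channels $\cE_m:S'^n\to A^n$, $m=1,\dots,\sM$, and a measurement $\{D_m\}$ on $B^n$. Put $\theta^m_{B^nE^n}:=\cN^{\otimes n}(\cE_m(\phi^{\otimes n}))$ and $\theta_{ME^n}:=\frac1\sM\sum_m\ketbra m\otimes\theta^m_{E^n}$. The error and the leakage of the code are
\[
\eps:=\frac1\sM\sum_m\Tr[(\id-D_m)\theta^m_{B^n}],\qquad
\delta:=\Pur(\theta_{ME^n},\theta_M\otimes\theta_{E^n}).
\]
A rate $R$ is achievable if there are codes for $n=1,2,\dots$ with $\liminf_n\frac1n\log\sM_n\ge R$, $\eps_n\to0$ and $\delta_n\to0$.
\end{definition}

The following is Theorem 1 of \cite{AHW}.

\begin{theorem}\label{thm:main}
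Let $\rho_{UVAS}=\sum_{u,v}p(u,v)\ketbra u\otimes\ketbra v\otimes\rho_{AS|u,v}$ be a state with $\rho_S=\phi_S$, and let $\rho_{UVBE}:=\cN(\rho_{UVAS})$. Then every rate $R\le R_a$ is achievable, where
\[
R_a:=\min\big\{I[V;B|U]-I[V;E|U],\ I[UV;B]-I[UV;S],\ I[UV;B]-I[U;S]-I[V;E|U]\big\}.
\]
\end{theorem}

As noted in \cite{AHW}, the theorem contains several familiar coding theorems. A constant $U$ gives the rate $I[V;B]-\max\{I[V;S],I[V;E]\}$. This is the wiretap rate when $S$ is trivial, the Gel'fand-Pinsker rate when $E$ is trivial, and the Holevo rate when both are.

We first treat one use of the channel, and deduce Theorem~\ref{thm:main} in Section~\ref{sec:asym}.

\section{Single-shot code construction}\label{sec:code}

Fix $\rho_{UVAS}$ as in Theorem~\ref{thm:main} and positive integers $\sM,\sK,\sL$. Symbols such as $\rho_{B|u,v}$ and $\rho_{E|u}$ denote the conditional states of $\rho_{UVAS}$ and $\rho_{UVBE}$.

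\medskip\noindent\textbf{The codebook:}
Draw $U_1,\dots,U_\sK$ independently from $p_U$. Given these, draw $V_{mij}\sim p_{V|U}(\cdot|U_i)$ independently for $m\le\sM$, $i\le\sK$ and $j\le\sL$.

\medskip\noindent\textbf{Encoding:}
To send $m$, Alice aims at the state
\[
\tau^m_{AS}:=\frac1{\sK\sL}\sum_{i,j}\rho_{AS|U_i,V_{mij}}.
\]
She applies the channel $\cE_m$ that Fact~\ref{f:uhl} provides for it. We write $\tau^m_{BE}:=\cN(\tau^m_{AS})$ for the ideal output. The true output is $\theta^m_{BE}$.

\medskip\noindent\textbf{Decoding:}
Bob uses the pretty-good measurement of the $q$-th roots of his states:
\begin{equation}\label{eq:dec}
T:=\sum_{m,i,j}\rho_{B|U_i,V_{mij}}^{1/q},\qquad
\Lambda_{mij}:=T^{-1/2}\rho_{B|U_i,V_{mij}}^{1/q}T^{-1/2}.
\end{equation}
On outcome $(m,i,j)$ he announces $m$. The projector onto $\ker T$ is assigned to any message.

\medskip\noindent\textbf{Average performance:}
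For a family of matrices $X_{u,v}\ge0$, put $X_u:=\sum_vp(v|u)X_{u,v}$ and $\bar X:=\sum_up(u)X_u$. Define the three \emph{moments} of the family by
\begin{equation}\label{eq:moments}
\mu_0:=\Tr\bar X^q,\qquad \mu_1:=\sum_up(u)\Tr X_u^q,\qquad \mu_2:=\sum_{u,v}p(u,v)\Tr X_{u,v}^q .
\end{equation}
We use one family for each of $B$, $S$ and $E$:
\begin{equation}\label{eq:families}
X^B_{u,v}:=\rho_{B|u,v}^{1/q},\qquad
X^S_{u,v}:=\rho_S^{-\frac\alpha{2q}}\rho_{S|u,v}\,\rho_S^{-\frac\alpha{2q}},\qquad
X^E_{u,v}:=\rho_{E|u}^{-\frac\alpha{2q}}\rho_{E|u,v}\,\rho_{E|u}^{-\frac\alpha{2q}} .
\end{equation}
Call their moments $b_l$, $s_l$ and $e_l$, for $l=0,1,2$. Since $\bar X^S=\rho_S^{1/q}$ and $X^E_u=\rho_{E|u}^{1/q}$, each family has one trivial moment:
\begin{equation}\label{eq:one}
b_2=s_0=e_1=1 .
\end{equation}
Finally, set
\[
\eta_B:=(\sM\sK\sL)^\alpha b_0+(\sM\sL)^\alpha b_1,\qquad
\eta_S:=\frac{s_1}{\sK^\alpha}+\frac{s_2}{(\sK\sL)^\alpha},\qquad
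\eta_E:=\frac{e_2}{\sL^\alpha}.
\]

\begin{lemma}\label{lem:avg}
On average over the codebook, $\E\,\eps\le\frac2\alpha(\eta_B+\eta_S)$ and $\E\,\delta^2\le\frac8\alpha(\eta_S+\eta_E)$.
\end{lemma}

The proof is in Section~\ref{sec:avg}.

\medskip\noindent\textbf{Existence of a good code:}
One codebook meets both bounds up to a factor of two.

\begin{theorem}\label{thm:one}
For every $\alpha\in(0,1)$ and all positive integers $\sM,\sK,\sL$, there is a code with $\sM$ messages for one use of the channel such that
\[
\eps\le\frac4\alpha(\eta_B+\eta_S),\qquad \delta^2\le\frac{16}\alpha(\eta_S+\eta_E).
\]
\end{theorem}

\begin{proof}
Divide $\eps$ and $\delta^2$ by their bounds in Lemma~\ref{lem:avg} and add the two ratios. The sum has mean at most $2$, so it is at most $2$ for some codebook.
\end{proof}

\section{Asymptotic analysis}\label{sec:asym}

\subsection{Preparation}

\begin{lemma}\label{lem:limit}
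As $\alpha\to0$,
\begin{gather*}
\tfrac1\alpha\log b_0\to-I[UV;B],\qquad \tfrac1\alpha\log b_1\to-I[V;B|U],\\
\tfrac1\alpha\log s_1\to I[U;S],\qquad \tfrac1\alpha\log s_2\to I[UV;S],\qquad \tfrac1\alpha\log e_2\to I[V;E|U].
\end{gather*}
\end{lemma}

\begin{proof}
Let $Z$ be one of $B,S,E$. As $\alpha\to0$, we have $X^Z_{u,v}\to\rho_{Z|u,v}$. Also, $(x^q-x)/\alpha$ decreases to $x\ln x$, and by Dini's theorem it does so uniformly on $[0,2]$. The moments of $X^Z$ therefore satisfy
\[
\mu_l=\Tr\bar X^Z-\alpha H_l\ln2+o(\alpha),\qquad (H_0,H_1,H_2):=\big(H[Z],H[Z|U],H[Z|UV]\big).
\]
By \eqref{eq:one}, some moment $\mu_k$ equals $1$. Subtracting its expansion gives $\mu_l=1+\alpha(H_k-H_l)\ln2+o(\alpha)$. Hence $\frac1\alpha\log\mu_l\to H_k-H_l$, which gives the five limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Rates $R\le0$ are achieved with a single message. For $0<R<R_a$, put
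\[
\Delta:=(R_a-R)/3,\qquad R_1:=I[V;E|U]+\Delta,\qquad r:=I[UV;B]-R-R_1-\Delta .
\]
These choices and the definition of $R_a$ give
\begin{equation}\label{eq:rates}
\begin{gathered}
R+R_1+r<I[UV;B],\qquad R+R_1<I[V;B|U],\\
r>I[U;S],\qquad r+R_1>I[UV;S],\qquad R_1>I[V;E|U].
\end{gathered}
\end{equation}
By \eqref{eq:rates} and Lemma~\ref{lem:limit}, we can fix $\alpha$ so small that the five numbers
\begin{equation}\label{eq:five}
2^{\alpha(R+R_1+r)}b_0,\quad 2^{\alpha(R+R_1)}b_1,\quad 2^{-\alpha r}s_1,\quad 2^{-\alpha(r+R_1)}s_2,\quad 2^{-\alpha R_1}e_2
\end{equation}
are less than $1$.

Apply Theorem~\ref{thm:one} to $\cN^{\otimes n}$, $\phi^{\otimes n}$ and $\rho^{\otimes n}$, with $\sM=\lceil2^{nR}\rceil$, $\sK=\lceil2^{nr}\rceil$ and $\sL=\lceil2^{nR_1}\rceil$. The matrices \eqref{eq:families} and their averages become tensor products, so every moment is raised to the power $n$. Each of the five terms in $\eta_B,\eta_S,\eta_E$ is thus at most $8$ times the $n$-th power of a number in \eqref{eq:five}. Hence $\eps_n$ and $\delta_n$ tend to zero exponentially.

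The endpoint $R=R_a>0$ follows by using these codes at rate $(1-1/k)R_a$, with $k$ growing slowly enough with $n$. \hfill$\square$

\section{Proof of Lemma \ref{lem:avg}}\label{sec:avg}

We use Lemmas~\ref{lem:dec}, \ref{lem:bures} and \ref{lem:moment}, which are proved from the Facts alone in the next two sections. The first two bound an error by the trace of a $q$-th power. The third bounds the mean of that trace.

\subsection{Error analysis}

We first compare the true and ideal outputs. For each $m$,
\begin{equation}\label{eq:S}
\E\,\dB(\theta^m_{BE},\tau^m_{BE})^2
\overset a\le\E\,\dB(\tau^m_S,\rho_S)^2
\overset b\le\frac1\alpha\bigg(\E\Tr\Big(\frac1{\sK\sL}\sum_{i,j}X^S_{U_i,V_{mij}}\Big)^q-1\bigg)
\overset c\le\frac{\eta_S}\alpha .
\end{equation}
Here $a$ uses Fact~\ref{f:bures}, the choice of $\cE_m$ and $\phi_S=\rho_S$; $b$ is Lemma~\ref{lem:bures}; and $c$ is \eqref{eq:two} of Lemma~\ref{lem:moment} with $s_0=1$.

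Next, put $\sN:=\sM\sK\sL$. On the ideal outputs, Bob's mean error is
\begin{equation}\label{eq:B}
\E\,\frac1\sM\sum_m\Tr[(\id-D_m)\tau^m_B]
\overset a\le\frac1\alpha\bigg(\sN^\alpha\,\E\Tr\Big(\frac1\sN\sum_{m,i,j}X^B_{U_i,V_{mij}}\Big)^q-1\bigg)
\overset b\le\frac{\eta_B}\alpha .
\end{equation}
Here $a$ uses $D_m\ge\Lambda_{mij}$ and Lemma~\ref{lem:dec}. Step $b$ is \eqref{eq:two} with $\sM\sL$ in place of $\sL$, together with $b_2=1$.

Combining \eqref{eq:S} and \eqref{eq:B} through \eqref{eq:transfer} gives $\E\,\eps\le\frac2\alpha(\eta_B+\eta_S)$.

\subsection{Secrecy analysis}

The state $\omega:=\frac1\sK\sum_i\rho_{E|U_i}$ does not depend on the message. For each $m$,
\begin{align}
\E\,\dB(\tau^m_E,\omega)^2
&\overset a\le\E\,\dB\Big(\frac1\sL\sum_j\rho_{E|U_1,V_{m1j}},\ \rho_{E|U_1}\Big)^2\nonumber\\
&\overset b\le\frac1\alpha\bigg(\E\Tr\Big(\frac1\sL\sum_jX^E_{U_1,V_{m1j}}\Big)^q-1\bigg)
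\overset c\le\frac{\eta_E}\alpha .\label{eq:E}
\end{align}
Here $a$ uses joint convexity and the symmetry in $i$; $b$ is Lemma~\ref{lem:bures}; and $c$ is the case $\sK=1$ of Lemma~\ref{lem:moment} with $e_1=1$.

By the triangle inequality and monotonicity,
\[
\delta\le\dB(\theta_{ME},\theta_M\otimes\omega)+\dB(\omega,\theta_E)\le2\,\dB(\theta_{ME},\theta_M\otimes\omega).
\]
Joint convexity and the triangle inequality then give
\[
\delta^2\le\frac4\sM\sum_m\dB(\theta^m_E,\omega)^2\le\frac8\sM\sum_m\big(\dB(\theta^m_E,\tau^m_E)^2+\dB(\tau^m_E,\omega)^2\big).
\]
Now \eqref{eq:S} and \eqref{eq:E} yield $\E\,\delta^2\le\frac8\alpha(\eta_S+\eta_E)$. \hfill$\square$

\section{Decoding error and Bures distance in terms of $q$-th powers}

The next lemma belongs to the known family of relations between guessing probabilities and conditional R\'enyi entropies; see \cite{Tomamichel}. For the measurement \eqref{eq:dec} it has a direct proof.

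\begin{lemma}\label{lem:dec}
Let $\rho_1,\dots,\rho_\sN$ be states, $T:=\sum_k\rho_k^{1/q}$ and $\Lambda_k:=T^{-1/2}\rho_k^{1/q}T^{-1/2}$. Then
\[
1-\frac1\sN\sum_k\Tr[\Lambda_k\rho_k]\le\frac1\alpha\Big(\frac1\sN\Tr T^q-1\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a unit eigenvector of $\rho_k^{1/q}$ with eigenvalue $x>0$. Then $\psi\in\supp T$, and
\[
\bra\psi\Lambda_k\ket\psi
\overset a\ge x\bra\psi T^{-1/2}\ket\psi^2
\overset b\ge\big(x^{-\alpha}\bra\psi T^\alpha\ket\psi\big)^{-1/\alpha}
\overset c\ge1-\frac1\alpha\big(x^{-\alpha}\bra\psi T^\alpha\ket\psi-1\big).
\]
Here $a$ uses $\rho_k^{1/q}\ge x\ketbra\psi$, and $b$ and $c$ use Fact~\ref{f:jensen}. Multiply by $x^q$, the corresponding eigenvalue of $\rho_k$, and sum over an orthonormal eigenbasis of $\supp\rho_k$. This gives
\[
\Tr[\Lambda_k\rho_k]\ge1-\frac1\alpha\big(\Tr[\rho_k^{1/q}T^\alpha]-1\big).
\]
Averaging over $k$ proves the lemma.
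\end{proof}

The following lemma is a consequence of the monotonicity of the sandwiched R\'enyi divergence in its order \cite{MDSFT}. The same scalar inequalities prove it directly.

\begin{lemma}\label{lem:bures}
Let $\tau,\sigma$ be states with $\supp\tau\subseteq\supp\sigma$, and let $Q:=\Tr\big(\sigma^{-\frac\alpha{2q}}\tau\sigma^{-\frac\alpha{2q}}\big)^q$. Then $\dB(\tau,\sigma)^2\le(Q-1)/\alpha$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $\{\xi_k\}$ of $\supp\tau$ that diagonalizes $\tau^{1/2}\sigma\tau^{1/2}$. Write $\tau^{1/2}\xi_k=\sqrt{w_k}\,\psi_k$ with unit vectors $\psi_k$, and define $z_k>0$ by $\bra{\psi_k}\sigma\ket{\psi_k}=w_kz_k^2$. Then $\sum_kw_k=1$ and $\sum_kw_kz_k=\F(\tau,\sigma)$. Therefore
\[
Q\overset a=\Tr\big(\tau^{1/2}\sigma^{-\alpha/q}\tau^{1/2}\big)^q
\overset b\ge\sum_kw_k^q\bra{\psi_k}\sigma^{-\alpha/q}\ket{\psi_k}^q
\overset c\ge\sum_kw_kz_k^{-2\alpha}
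\overset d\ge1+2\alpha\big(1-\F(\tau,\sigma)\big).
\]
Step $a$ holds because $WW^\dagger$ and $W^\dagger W$ have the same spectrum. Step $b$ is the scalar Jensen inequality for $x^q$ in each vector $\xi_k$. Steps $c$ and $d$ use Fact~\ref{f:jensen}.
\end{proof}

\section{Moment inequality for superposition codebooks}

The inequality $(x+y)^\alpha\le x^\alpha+y^\alpha$ fails for matrices, which is why the resolvability lemmas of \cite{AHW} use pinching. It does hold after taking the trace against one of the two summands. This can be deduced from H\"older's inequality and a norm inequality of Ando \cite{Ando}. We give a direct proof.

\begin{lemma}\label{lem:trace}
For matrices $X,Y\ge0$,
\[
\Tr[X(X+Y)^\alpha]\le\Tr X^{q}+\Tr[XY^\alpha].
\]
\end{lemma}

\begin{proof}
For $t>0$, let $f_t(x):=\frac{x}{x+t}=1-\frac t{x+t}$. By the integral in Fact~\ref{f:mat}, it suffices to prove that $\Tr[X(f_t(X+Y)-f_t(Y))]\le\Tr[Xf_t(X)]$. Put $C:=Y+t\id$ and $W:=C^{-1/2}XC^{-1/2}$, so that $X+C=C^{1/2}(\id+W)C^{1/2}$. Then
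\[
\Tr[X(f_t(X+Y)-f_t(Y))]=t\Tr\big[XC^{-1}-X(X+C)^{-1}\big]=t\Tr g(W),
\]
where $g(w):=w-\frac w{1+w}=\frac{w^2}{1+w}$ is increasing on $[0,\infty)$. The matrix $W$ has the same spectrum as $X^{1/2}C^{-1}X^{1/2}\le X/t$. By Fact~\ref{f:mat}, $t\Tr g(W)\le t\Tr g(X/t)=\Tr[Xf_t(X)]$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $X_{u,v}\ge0$ be a family with moments \eqref{eq:moments}. Draw $U_1,\dots,U_\sK$ independently from $p_U$. Given these, draw $V_{ij}\sim p_{V|U}(\cdot|U_i)$ independently for $i\le\sK$ and $j\le\sL$. Then
\begin{equation}\label{eq:two}
\E\Tr\Big(\frac1{\sK\sL}\sum_{i,j}X_{U_i,V_{ij}}\Big)^q\le\mu_0+\frac{\mu_1}{\sK^\alpha}+\frac{\mu_2}{(\sK\sL)^\alpha}.
\end{equation}
For $\sK=1$, the term $\mu_0$ can be omitted.
\end{lemma}

\begin{proof}
We first prove \eqref{eq:R}. Let $X_k\ge0$ be independent random matrices, $T:=\sum_kX_k$ and $Y_k:=T-X_k$. Then
\begin{align*}
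\E\Tr T^q=\sum_k\E\Tr[X_k(X_k+Y_k)^\alpha]
&\overset a\le\sum_k\E\Tr X_k^q+\sum_k\Tr\big[\E[X_k]\,\E[Y_k^\alpha]\big]\\
&\overset b\le\sum_k\E\Tr X_k^q+\Tr(\E T)^q .
\end{align*}
Here $a$ uses Lemma~\ref{lem:trace} and the independence of $X_k$ and $Y_k$. Step $b$ uses $\E[Y_k^\alpha]\le(\E Y_k)^\alpha\le(\E T)^\alpha$, from Fact~\ref{f:mat}.

Now condition on $U_1,\dots,U_\sK$ and apply \eqref{eq:R} to the $\sK\sL$ independent matrices $X_{U_i,V_{ij}}/(\sK\sL)$. After averaging over the $U_i$, this bounds the left side of \eqref{eq:two} by
\[
\E\Tr\Big(\frac1\sK\sum_iX_{U_i}\Big)^q+\frac{\mu_2}{(\sK\sL)^\alpha}.
\]
For $\sK=1$, the first term equals $\mu_1$. In general, a second use of \eqref{eq:R} bounds it by $\mu_0+\sK^{-\alpha}\mu_1$.
\end{proof}

\section{Discussion}

The three terms of \eqref{eq:two} correspond to the three systems of the problem. The channel state should resolve neither layer of the code, so for $S$ the term $\mu_0$ must dominate. Eve may resolve the $U$ layer but not the $V$ layer, so for $E$ the term with $\mu_1$ must dominate the one with $\mu_2$. Bob should resolve both layers, so for $B$ the term with $\mu_2$ must dominate. These five comparisons are the five conditions \eqref{eq:rates}.

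The proof of Theorem~\ref{thm:main} is complete at this point. The Appendix only compares Theorem~\ref{thm:one} with the single-shot bound of \cite{AHW}. Like that paper, we treat achievability and give no converse.

\section*{Appendix}

We compare Theorem~\ref{thm:one} with Theorem 2 of \cite{AHW}. For $\beta=\pm\alpha$, let
\[
\uD_{1+\beta}(\rho\|\sigma):=\frac1\beta\log\Tr\Big(\sigma^{-\frac\beta{2(1+\beta)}}\rho\,\sigma^{-\frac\beta{2(1+\beta)}}\Big)^{1+\beta}.
\]
Put $\rho_{V-U-Z}:=\sum_{u,v}p(u,v)\ketbra u\otimes\ketbra v\otimes\rho_{Z|u}$. Let $\underline I_{1-\alpha}[V;B|U]$ be the minimum of $\uD_{1-\alpha}(\rho_{UVB}\|\cdot)$ over states of this form with arbitrary $\sigma_{B|u}$ in place of $\rho_{B|u}$. Define
\[
\tilde\eta_B:=(\sM\sK\sL)^\alpha2^{-\alpha\uD_{1-\alpha}(\rho_{UVB}\|\rho_{UV}\otimes\rho_B)}+(\sM\sL)^\alpha2^{-\alpha\underline I_{1-\alpha}[V;B|U]}.
\]

\medskip\noindent\textbf{Step 1: The covering terms.}
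Evaluating block by block gives
\[
s_1=2^{\alpha\uD_{q}(\rho_{US}\|\rho_U\otimes\rho_S)},\qquad
s_2=2^{\alpha\uD_{q}(\rho_{UVS}\|\rho_{UV}\otimes\rho_S)},\qquad
e_2=2^{\alpha\uD_{q}(\rho_{UVE}\|\rho_{V-U-E})}.
\]
So, for codebook sizes $\sM=2^R$, $\sK=2^r$ and $\sL=2^{R_1}$, the bounds of \cite[Theorem 2]{AHW} read
\begin{equation}\label{eq:ahw}
\eps\le42\,\tilde\eta_B+\frac5\alpha\eta_S,\qquad\delta^2\le\frac{20}\alpha(\eta_S+\eta_E),
\end{equation}
except that each term there carries a further pinching factor, which is at least $1$. We derive \eqref{eq:ahw} without those factors.

\medskip\noindent\textbf{Step 2: The decoding terms.}
We show that $\eta_B\le\tilde\eta_B$. The weighted geometric mean $G\#_tH:=G^{1/2}(G^{-1/2}HG^{-1/2})^tG^{1/2}$, extended to singular matrices by limits, is jointly concave for $0<t<1$ \cite{KuboAndo}. For $G,H>0$, the log-majorization of \cite{AndoHiai} and the Golden-Thompson inequality give
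\[
\Tr(G\#_tH)^q\le\Tr e^{q(1-t)\ln G+qt\ln H}\le\Tr[G^{q(1-t)}H^{qt}].
\]
Let $\rho$ be a random state with mean $\bar\rho$, and work on $\supp\bar\rho$. For $t=\alpha/q$ we have $\rho^{1/q}=\rho^{1-\alpha}\#_t\rho$. Hence
\[
\Tr\big(\E[\rho^{1/q}]\big)^q\le\Tr\big(\E[\rho^{1-\alpha}]\,\#_t\,\bar\rho\big)^q\le\E\Tr[\rho^{1-\alpha}\bar\rho^{\,\alpha}]\le\E\,2^{-\alpha\uD_{1-\alpha}(\rho\|\bar\rho)}.
\]
The last step is the Araki-Lieb-Thirring inequality $\Tr[H^cG^cH^c]\le\Tr(HGH)^c$, valid for $G,H\ge0$ and $0<c<1$ \cite{Bhatia}. An analogous comparison of conditional entropies appears in \cite{TBH}.

Taking $\rho=\rho_{B|U,V}$ gives $b_0\le2^{-\alpha\uD_{1-\alpha}(\rho_{UVB}\|\rho_{UV}\otimes\rho_B)}$. Doing the same for each fixed $u$ and averaging gives
\[
b_1\le2^{-\alpha\uD_{1-\alpha}(\rho_{UVB}\|\rho_{V-U-B})}\le2^{-\alpha\underline I_{1-\alpha}[V;B|U]}.
\]
Thus $\eta_B\le\tilde\eta_B$. For every $\alpha\in(0,1)$, the exponents of Theorem~\ref{thm:one} are therefore at least those of \cite[Theorem 2]{AHW}. For $\alpha\ge2/21$ we have $4/\alpha\le42$, and \eqref{eq:ahw} itself follows.

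\medskip\noindent\textbf{Step 3: The constant for small $\alpha$.}
For $\alpha<2/21$, our prefactor $4/\alpha$ exceeds $42$. To match this constant as well, we use one further result, the tilting inequality of Cheng and Liu \cite[Proposition 2.3]{ChengLiu}. In our notation it states that, for $X,Y\ge0$,
\[
\Tr\Big[X^q\int_0^\infty(X+Y+t\id)^{-1}Y(X+Y+t\id)^{-1}dt\Big]\le1.102\,\Tr[XY^\alpha].
\]
For $k=(m,i,j)$, put $X_k:=X^B_{U_i,V_{mij}}$ and $Y_k:=T-X_k$. Replace the measurement in \eqref{eq:dec} by $\Lambda_k:=\int_0^\infty(T+t\id)^{-1}X_k(T+t\id)^{-1}dt$. These operators also sum to the projector onto $\supp T$, so the error on the $k$-th state is at most $1.102\,\Tr[X_kY_k^\alpha]$.

Given $U_i$, the matrices $X_k$ and $Y_k$ are independent, and $\E[Y_k|U_i]\le\sM\sL(X^B_{U_i}+\sK\bar X^B)$. Fact~\ref{f:mat} and Lemma~\ref{lem:trace} give
\[
\E\Tr[X_kY_k^\alpha]\le(\sM\sL)^\alpha\,\E\Tr\big[X^B_{U_i}(X^B_{U_i}+\sK\bar X^B)^\alpha\big]\le(\sM\sL)^\alpha(b_1+\sK^\alpha b_0)=\eta_B .
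\]
So $\eta_B/\alpha$ in \eqref{eq:B} can be replaced by $1.102\,\eta_B$. The rest of the proof is unchanged and gives $\eps\le5\eta_B+\frac4\alpha\eta_S$, with the same bound on $\delta^2$. Hence \eqref{eq:ahw} holds for every $\alpha\in(0,1)$.

\end{document}
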